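\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\I}{\mathrm i}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bg}{\mathbf g}
\newcommand{\br}{\mathbf r}
\newcommand{\bn}{\mathbf n}
\newcommand{\one}{\mathbf 1}
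\newcommand{\SUM}{\texttt{SUM}}
\newcommand{\MIN}{\texttt{MIN}}
\allowdisplaybreaks

\begin{document}

\title{\bfseries Sharp linesearch tolerances for a distributed\\ proximal splitting method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how permissive the backtracking test can be in the linesearch version of PG-EXTRA due to Atenas, Dao and Tam. For a single agent, every tolerance below $2$ gives convergence. On every network with at least two agents, we show that the critical tolerance is $4/3$ if the stepsizes increase only by summable amounts, and $1$ if they may grow geometrically and the agents sum their tests. If the stepsizes may grow geometrically and the agents instead take the minimum of their accepted stepsizes, then the critical tolerance is $0$, contrary to the convergence result stated for that variant. Above each threshold, we construct strongly convex problems with Lipschitz gradients on which the iterates cycle.
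\end{abstract}

\paragraph{Keywords:} Backtracking linesearch, convex interpolation, distributed optimisation, periodic orbits, primal-dual algorithm.

\paragraph{Mathematics Subject Classification (MSC 2020):} 90C25, 68W15, 65K05.

\section{Introduction}

This work concerns $n$ agents on a connected graph whose common task is
\begin{equation}\label{problem}
\min_{x\in\R^d}\sum_{i=1}^n\bigl(f_i(x)+h_i(x)\bigr).
\end{equation}
Agent $i$ holds a proper lower semicontinuous convex function $f_i$ and a convex function $h_i\colon\R^d\to\R$ with locally Lipschitz gradient. Communication is described by a \emph{mixing matrix} $W$: a symmetric matrix supported on the graph, with $-I\prec W\preceq I$ and $\ker(I-W)=\R\one$, where $\one$ is the vector of ones.

A standard method for \eqref{problem} is PG-EXTRA \cite{SLWY}, an instance of the Condat--V\~u method \cite{Condat,Vu}. Building on Malitsky and Pock \cite{MP}, Atenas, Dao and Tam \cite{ADT} equipped it with a linesearch. Given $\beta,\tau_0>0$, points $x_i^1$ and $u_i^0=0$, their iteration reads
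\begin{equation}\label{alg}
\left\{\begin{aligned}
u_i^k&=u_i^{k-1}+\tfrac{\tau_{k-1}}2\Bigl(x_i^k-\textstyle\sum_jW_{ij}x_j^k\Bigr),\\
\overline u_i^k(t)&=u_i^k+\tfrac{t}{\tau_{k-1}}(u_i^k-u_i^{k-1}),\\
x_i^k(t)&=\prox_{\beta tf_i}\bigl(x_i^k-\beta t[\overline u_i^k(t)+\nabla h_i(x_i^k)]\bigr),\qquad x_i^{k+1}=x_i^k(\tau_k).
\end{aligned}\right.
\end{equation}
The stepsize $\tau_k$ is one of the \emph{trials} $t=\rho^j\tau_{k(0)}$, $j=0,1,\dots$, where $\rho\in(0,1)$ and
\[
\tau_{k(0)}=\min\{\bar\tau,\alpha_k\tau_{k-1}\},\qquad
\bar\tau=\sqrt{\frac{2\delta_K}{\beta(1-\lambda_{\min}(W))}},\qquad \alpha_k\geq1,\quad\delta_K>0.
\]
Write $D_h(z,x)=h(z)-h(x)-\langle\nabla h(x),z-x\rangle$. Given a \emph{tolerance} $\delta_L>0$, agent $i$ \emph{accepts} $t$ if
\begin{equation}\label{test}
\beta t\,D_{h_i}\bigl(x_i^k(t),x_i^k\bigr)\leq\frac{\delta_L}2\|x_i^k(t)-x_i^k\|^2 .
\end{equation}
Two ways of agreeing on $\tau_k$ are given in \cite[Section~4.2]{ADT}. In the first, which we call \SUM, $\tau_k$ is the first trial for which the sum over $i$ of the inequalities \eqref{test} holds. In the second, which we call \MIN, each agent finds the first trial $\tau_{k,i}$ that it accepts, and $\tau_k=\min_i\tau_{k,i}$. Convergence of both is stated in \cite[Corollary~4.5]{ADT} for
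\begin{equation}\label{old}
\delta_K+\delta_L<1\quad\text{and}\quad\alpha_k\leq\sqrt{1+\gamma\theta_{k-1}},
\end{equation}
where $\gamma\in(0,1)$, $\theta_k=\tau_k/\tau_{k-1}$ and $\theta_0=1$.

The tolerance $\delta_L$ stands in for the product of the primal stepsize and a Lipschitz constant of the gradients \cite[Remark~3.6(iii)]{ADT}. When such a constant is known, fixed stepsizes are safe for $\delta_K+\frac12\delta_L<1$ \cite{Condat,Vu}, and even for $\frac34\delta_K+\frac12\delta_L<1$ \cite{LY}. For a single agent, backtracking likewise converges for every $\delta_L<2$ \cite{Salzo}. Thus \eqref{old} appears to give away a factor of two. Dai and Yan \cite{DY} recently removed a similar factor from the ergodic analysis of fixed stepsizes, but they use cocoercivity, which \eqref{test} does not certify. Tolerances below $1$ are also imposed in \cite[Section~4]{MP} and in the recent decentralised method of \cite{CKS}. We therefore ask: \emph{what is the largest tolerance that a network can afford?}

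The answer depends on how the stepsize recovers after a reduction. We say that growth is \emph{summable} if $\sum_k(\alpha_k-1)<+\infty$, as when $\alpha_k\equiv1$. We say that it is \emph{persistent} if $\alpha_k=\alpha(\theta_{k-1})$ for a function $\alpha\geq1$ with $\inf_{\theta\geq1}\alpha(\theta)>1$. Examples permitted by \eqref{old} are $\alpha(\theta)=\sqrt{1+\gamma\theta}$ and $\alpha(\theta)=\min\{1.001,\sqrt{1+\gamma\theta}\}$. Our contribution is the following.

\begin{theorem}\label{main}
Fix $n\geq2$, a mixing matrix $W$, $\beta>0$, $\rho\in(0,1)$ and a growth rule, and define $\delta^\star$ by
\begin{center}\upshape
\begin{tabular}{lcc}
\toprule
&summable growth&persistent growth\\
\midrule
\SUM&$4/3$&$1$\\
\MIN&$4/3$&$0$\\
\bottomrule
\end{tabular}
\end{center}
\begin{enumerate}[(i)]
\item If $\delta_K+\delta_L<\delta^\star$, then the agents' iterates converge to a common solution of \eqref{problem} whenever a saddle point exists. For \MIN, the gradients are assumed here to be globally Lipschitz, with constants that need not be known.
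\item If $\delta_L>\delta^\star$, then for every $\delta_K\in(0,1)$ there are a problem with a saddle point and an initial point for which the iterates, with $\tau_0=\bar\tau$, are periodic and not constant. In this problem, each $f_i$ is the indicator of a polyhedron, and each $h_i$ is $C^\infty$ and strongly convex with globally Lipschitz gradient.
\end{enumerate}
\end{theorem}

Part (i) for the entry $1$ is due to \cite{MP,ADT}. To our knowledge, the other assertions are new. They show that the constant in \eqref{old} can be raised by exactly one third under summable growth, and cannot be raised under persistent growth. The entry $0$ shows that \cite[Corollary~4.5]{ADT} fails for \MIN\ for all admissible values of $\delta_K$ and $\delta_L$; a repair is given in Remark~\ref{r:repair}. Local backtracking followed by a network-wide minimum is also used in \cite{KSG,CKS,XAG}. Those iterations differ from \eqref{alg}, and we make no claim about them.

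Our counterexamples prescribe an orbit first and then fit convex functions to it. This approach rests on convex interpolation \cite{THG}, and we borrow cycles on roots of unity and their smoothing by convolution from the work of Goujaud, Taylor and Dieuleveut on the heavy-ball method \cite{GTD}. The new difficulty is that the functions must also dictate the outcome of every trial of every agent.

Section~\ref{s:prelim} fixes notation and normalises the iteration. Section~\ref{s:conv} proves Theorem~\ref{main}(i). Part (ii) is proved in Section~\ref{s:const} for the entries $4/3$, and in Section~\ref{s:back} for the entries $1$ and $0$. Section~\ref{s:end} lists what remains open.

\section{Preliminaries}\label{s:prelim}

\subsection{Notation and smoothing}

Bold letters denote $n\times d$ matrices with one row per agent, equipped with the trace inner product. Such a matrix is \emph{in consensus} if its rows agree. We set $f(\bx)=\sum_if_i(x_i)$ and $h(\bx)=\sum_ih_i(x_i)$. The imaginary unit is $\I$, and $\C$ is identified with $\R^2$. A function is called \emph{regular} if it is $C^\infty$ and strongly convex with globally Lipschitz gradient.

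\begin{lemma}[Smoothing]\label{l:smooth}
Let $H$ be the maximum of finitely many affine functions, among them $\ell_1,\dots,\ell_N$. Suppose that, for each $k$, only $\ell_k$ attains the maximum at the point $x^k$. Given a finite set $X$ and $\varepsilon>0$, there is a regular function $h$ such that $|h-H|\leq\varepsilon$ on $X$, and $h(x^k)=\ell_k(x^k)$ and $\nabla h(x^k)=\nabla\ell_k$ for all $k$.
\end{lemma}

\begin{proof}
Replace each $\ell_k$ by the affine function $\ell_k+\frac\eta2\|\cdot-x^k\|^2-\frac\eta2\|\cdot\|^2$. For small $\eta>0$, this is still the only active piece near $x^k$. Convolve the new maximum with an even $C^\infty$ probability density supported in a small ball, and add $\frac\eta2\|\cdot\|^2$. The maximum is convex and Lipschitz, so the result $h$ is regular. It equals $\ell_k+\frac\eta2\|\cdot-x^k\|^2$ near $x^k$, and it tends to $H$ pointwise as $\eta$ and the radius tend to $0$.
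\end{proof}

\subsection{A normalised form of the algorithm}

Divide all stepsizes by $\bar\tau$, and multiply $f_i$, $h_i$ and $u_i^k$ by $\beta\bar\tau$. This changes neither the trial points nor the outcome of any test. With
\[
Q=\frac{\delta_K(I-W)}{1-\lambda_{\min}(W)},\qquad U=Q^{1/2},\qquad\text{so that }\|U\|^2=\delta_K,
\]
the iteration becomes
\begin{equation}\label{nalg}
\begin{gathered}
\bu^{k}=\bu^{k-1}+\tau_{k-1}Q\bx^{k},\qquad\overline\bu^k(t)=\bu^k+tQ\bx^k,\\
\bx^k(t)=\prox_{tf}\bigl(\bx^k-t[\overline\bu^k(t)+\nabla h(\bx^k)]\bigr),\qquad\bx^{k+1}=\bx^k(\tau_k),
\end{gathered}
\end{equation}
with $\tau_{k(0)}=\min\{1,\alpha_k\tau_{k-1}\}$ and with $\beta=1$ in \eqref{test}. We use this form from now on. We have $\bu^k=U\by^k$, where $\by^0=0$ and $\by^k=\by^{k-1}+\tau_{k-1}U\bx^k$. A \emph{saddle point} is a pair $(\hat\bx,\hat\by)$ such that
\[
U\hat\bx=0\quad\text{and}\quad-U\hat\by\in\partial f(\hat\bx)+\nabla h(\hat\bx).
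\]
In that case $\hat\bx$ is in consensus and its rows solve \eqref{problem}.

\begin{lemma}\label{l:term}
Both linesearches terminate in every iteration. If $(\bx^k,\bu^k)$ is bounded, or if the gradients are globally Lipschitz, then $\inf_k\tau_k>0$.
\end{lemma}

\begin{proof}
Fix $\bz_0$ and $\bg_0\in\partial f(\bz_0)$. Since $\bz_0=\prox_{tf}(\bz_0+t\bg_0)$, we have $\|\prox_{tf}(\bz)-\bz_0\|\leq\|\bz-\bz_0\|+\|\bg_0\|$ for $t\in(0,1]$. Hence the trial points are bounded when $(\bx^k,\bu^k)$ ranges over a bounded set. By the descent lemma, there is then $t_*>0$ such that every agent accepts every trial $t\leq t_*$. This gives termination. Under either additional hypothesis, $t_*$ is independent of $k$, and $\tau_k\geq\min\{1,\tau_0,\rho t_*\}$ by induction.
\end{proof}

\section{Convergence with a relaxed linesearch test}\label{s:conv}

Fix a saddle point $(\hat\bx,\hat\by)$ and let $\Gamma(\bx)=(f+h)(\bx)-(f+h)(\hat\bx)+\langle\hat\by,U\bx\rangle$, which is nonnegative. Put $\delta=\delta_K+\delta_L$, $\Delta^k=\bx^{k+1}-\bx^k$, $\br^k=U\bx^k$ and
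\[
E_k=\tfrac12\|\bx^k-\hat\bx\|^2+\tfrac12\|\by^k-\hat\by\|^2,\qquad
\Lambda_k=\Gamma(\bx^k)+\langle\by^k-\hat\by,\br^k\rangle .
\]
Up to a constant, $\Lambda_k$ is the value of the Lagrangian at $(\bx^k,\by^k)$. The first estimate below is the one used in \cite{MP,ADT}. The second will pay for its failure to give descent when $\delta>1$.

\begin{lemma}[Two descent estimates]\label{l:desc}
Suppose that $k\geq2$ and
\begin{equation}\label{sumtest}
\tau_kD_h(\bx^{k+1},\bx^k)\leq\frac{\delta_L}2\|\Delta^k\|^2.
\end{equation}
Then
\begin{align}
E_{k+1}-E_k+\tau_k\Gamma(\bx^{k+1})&\leq-\frac{1-\delta}2\|\Delta^k\|^2-\frac{\tau_k^2}2\|\br^k\|^2,\label{d1}\\
\tau_k(\Lambda_{k+1}-\Lambda_k)&\leq-\frac{2-\delta}2\|\Delta^k\|^2+\frac{\tau_k^2}2\bigl(\|\br^k\|^2+\|\br^{k+1}\|^2\bigr).\label{d2}
\end{align}
\end{lemma}

\begin{proof}
Write $\tau=\tau_k$. The proximal step means that
\begin{equation}\label{incl}
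-\Delta^k/\tau-U(\by^k+\tau\br^k)-\nabla h(\bx^k)\in\partial f(\bx^{k+1}).
\end{equation}
By convexity, $h(\bx^{k+1})-h(\bz)\leq\langle\nabla h(\bx^k),\bx^{k+1}-\bz\rangle+D_h(\bx^{k+1},\bx^k)$. Together with \eqref{sumtest} and \eqref{incl}, this gives, for all $\bz\in\dom f$,
\begin{equation}\label{basic}
\tau\bigl(\Gamma(\bx^{k+1})-\Gamma(\bz)\bigr)\leq\langle\Delta^k,\bz-\bx^{k+1}\rangle+\tau\langle\by^k-\hat\by+\tau\br^k,U\bz-\br^{k+1}\rangle+\frac{\delta_L}2\|\Delta^k\|^2.
\end{equation}
Recall that $\by^{k+1}=\by^k+\tau\br^{k+1}$ and $\br^{k+1}-\br^k=U\Delta^k$. For $\bz=\hat\bx$, the two inner product terms in \eqref{basic} add up to
\[
E_k-E_{k+1}-\tfrac12\|\Delta^k\|^2-\tfrac{\tau^2}2\|\br^k\|^2+\tfrac{\tau^2}2\|U\Delta^k\|^2.
\]
For $\bz=\bx^k$, they add up to
\[
-\|\Delta^k\|^2+\tau\langle\by^k-\hat\by,\br^k\rangle-\tau\langle\by^{k+1}-\hat\by,\br^{k+1}\rangle+\tfrac{\tau^2}2\bigl(\|\br^k\|^2+\|\br^{k+1}\|^2+\|U\Delta^k\|^2\bigr).
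\]
Both claims now follow from $\tau^2\|U\Delta^k\|^2\leq\delta_K\|\Delta^k\|^2$.
\end{proof}

\begin{theorem}\label{t:conv}
Suppose that a saddle point exists and that one of the following holds.
\begin{enumerate}[(a)]
\item The linesearch is \SUM\ and $\delta_K+\delta_L<1$.
\item The linesearch is \SUM, growth is summable and $\delta_K+\delta_L<4/3$.
\item The linesearch is \MIN, growth is summable, $\delta_K+\delta_L<4/3$ and the gradients are globally Lipschitz.
\end{enumerate}
Then $(\bx^k,\by^k)$ converges to a saddle point.
\end{theorem}

\begin{proof}
With \SUM, inequality \eqref{sumtest} always holds. In case (c), $\prod_k\alpha_k<+\infty$, and $\inf_k\tau_k>0$ by Lemma~\ref{l:term}. Hence $\tau_k\leq\rho\tau_{k(0)}$ for only finitely many $k$. In all other iterations, every agent accepts the first trial. So, in each case, \eqref{sumtest} holds for all large $k$, and we consider only those $k$.

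Choose $c\in[0,\frac12)$ such that $\mu:=1-\delta+c(2-\delta)>0$. In case (a) we take $c=0$. Otherwise, such a $c$ exists because $\mu\to2-\frac32\delta>0$ as $c\to\frac12$. For $t\in(0,1]$, let
\[
V_k(t)=E_k+ct\Lambda_k-\frac{ct^2}2\|\br^k\|^2 .
\]
Adding $c$ times \eqref{d2} to \eqref{d1} gives
\[
V_{k+1}(\tau_k)\leq V_k(\tau_k)-R_k,\qquad R_k:=\tau_k\Gamma(\bx^{k+1})+\frac\mu2\|\Delta^k\|^2+\Bigl(\frac12-c\Bigr)\tau_k^2\|\br^k\|^2 .
\]
With $X=\|\bx^k-\hat\bx\|$ and $Y=\|\by^k-\hat\by\|$, we have
\begin{equation}\label{coer}
V_k(t)\geq ct\Gamma(\bx^k)+\tfrac12(1-c\delta_K)X^2-c\sqrt{\delta_K}XY+\tfrac12Y^2\geq ct\Gamma(\bx^k)+\mu'E_k
\end{equation}
for a constant $\mu'>0$, since $c(1+c)\delta_K<\frac34\cdot\frac43=1$.

We next claim that $V_{k+1}(\tau_{k+1})\leq(1+\varepsilon_k)V_{k+1}(\tau_k)$ for a summable sequence $\varepsilon_k\geq0$. This is trivial when $c=0$. Under summable growth, $\tau_{k+1}-\tau_k\leq(\alpha_{k+1}-1)\tau_k$, so $\sum_k|\tau_{k+1}-\tau_k|<+\infty$. Moreover, for some constant $C$,
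\[
V_{k+1}(\tau_{k+1})-V_{k+1}(\tau_k)\leq(\alpha_{k+1}-1)c\tau_k\Gamma(\bx^{k+1})+C|\tau_{k+1}-\tau_k|E_{k+1},
\]
and the claim follows from \eqref{coer}.

Thus $0\leq V_{k+1}(\tau_{k+1})\leq(1+\varepsilon_k)V_k(\tau_k)-R_k$, so $V_k(\tau_k)$ converges and $\sum_kR_k<+\infty$. By \eqref{coer} the iterates are bounded, and so $\inf_k\tau_k>0$ by Lemma~\ref{l:term}. It follows that $\Gamma(\bx^k)$, $\Delta^k$ and $\br^k$ tend to $0$. Therefore $V_k(\tau_k)-E_k\to0$, and $E_k$ converges for every choice of saddle point. By \eqref{incl} and closedness of the graph of $\partial f$, each cluster point of $(\bx^k,\by^k)$ is a saddle point. Choosing one as $(\hat\bx,\hat\by)$ gives $E_k\to0$.
\end{proof}

\begin{remark}
As $\delta_L\to0$, condition (b) becomes the known fixed-stepsize bound $\delta_K<4/3$ \cite{LY,BUG}, and a Lyapunov function combining distances with function values is used to prove that bound in \cite{BUG}. Its sharpness comes from a linear instability at large $\delta_K$. The obstruction in the next section is a different one, since it is present however small $\delta_K$ is.
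\end{remark}

\section{Periodic orbits with a constant stepsize}\label{s:const}

In this section and the next, $n\geq2$, $\delta_K\in(0,1)$ and $\tau_0=1$. We say that the algorithm \emph{cycles} if the conclusion of Theorem~\ref{main}(ii) holds.

\subsection{Construction of candidate orbits}

\begin{definition}[Loop]
Let $(\tau_k)$ be an $N$-periodic sequence in $(0,1]$. A \emph{loop} is an $N$-periodic sequence $(\bx^k,\bu^k)$ with $\bu^k=\bu^{k-1}+\tau_{k-1}Q\bx^k$ for all $k$. Its \emph{slopes} $\bg^k$ are defined by
\[
\bx^{k+1}=\bx^k-\tau_k\bigl[\overline\bu^k(\tau_k)+\bg^k\bigr].
\]
\end{definition}

A scalar multiple of a loop is a loop. Loops with the same stepsizes can be \emph{concatenated} by placing their columns side by side, and all inner products between an agent's vectors then add.

\begin{lemma}\label{l:tilt}
Suppose that each $h_i$ is regular and each $f_i$ is the indicator of a polyhedron. If the algorithm, started from some $(\bx^1,\bu^0)$, generates a loop with $(\bx^k)$ not constant, then it cycles.
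\end{lemma}

\begin{proof}
Replace $h_i$ by $h_i+\langle u_i^0,\cdot\rangle$ and $\bu^k$ by $\bu^k-\bu^0$. Trial points and tests are unchanged, and now $\bu^0=0$. Periodicity gives $Q\sum_{k=1}^N\tau_{k-1}\bx^k=0$, so a convex combination of the iterates is in consensus. Hence the domains of the $f_i$ intersect, and \eqref{problem} has a solution $\hat x$ by strong convexity. The sum rule for polyhedral functions \cite[Theorem~23.8]{Rock} gives elements of $\partial f_i(\hat x)+\nabla h_i(\hat x)$ that sum to zero. They are the rows of a matrix of the form $-U\hat\by$, since $\range U=\one^\perp$. Thus a saddle point exists.
\end{proof}

To obtain slow oscillations on an arbitrary network, we place the first agent on one line and all the others on a nearly parallel line. For small $\chi>0$, let $e_1=(\cos\chi,\sin\chi)$ and $e_2=\dots=e_n=(1,0)$. Let $J\colon\R^n\to\R^{n\times2}$ be the isometry that sends $z$ to the matrix with rows $z_ie_i$, and let $A=J^*QJ$.

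\begin{lemma}\label{l:lines}
For small $\chi$, the least eigenvalue $\omega^2$ of $A$ is simple and positive, and $\omega$ is a continuous, strictly increasing function of $\chi$. As $\chi\to0$, we have $\omega/\sin\chi\to\sqrt{Q_{11}/n}>0$, an associated eigenvector $v$ can be chosen with $v\to\one$, and the other eigenvalues stay in a compact subset of $(0,1)$.
\end{lemma}

\begin{proof}
Since $A_{ij}=Q_{ij}\langle e_i,e_j\rangle$, we have $A=Q+(1-\cos\chi)B$, where $B_{1j}=B_{j1}=-Q_{1j}$ for $j\geq2$ and the other entries of $B$ vanish. The eigenvalue $0$ of $Q$ is simple with eigenvector $\one$, and the other eigenvalues lie in $(0,\delta_K]$. Hence $\omega^2$ and $v$ are analytic in $1-\cos\chi$ near $0$. The derivative of $\omega^2$ there is $\one^\top B\one/n=2Q_{11}/n$. This is positive because $Q\succeq0$ and the first coordinate vector is not in $\ker Q$.
\end{proof}

We may therefore prescribe any small $\omega>0$ and let it determine $\chi$, $J$ and $v$. A \emph{block of frequency $\omega$} is a triple of real $N$-periodic sequences $(z^k,y^k,\xi^k)$ with
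\begin{equation}\label{block}
z^{k+1}=z^k-\tau_k\bigl[\xi^k+\omega(y^k+\tau_k\omega z^k)\bigr],\qquad y^{k+1}=y^k+\tau_k\omega z^{k+1}.
\end{equation}
It defines the loop $\bx^k=z^kJv$, $\bu^k=\omega^{-1}y^kQJv$. Since $Av=\omega^2v$, the slopes satisfy $J^*\bg^k=\xi^kv$, and so
\begin{equation}\label{gram}
\langle g_i^k,x_i^j\rangle=v_i^2\,\xi^kz^j,\qquad\|x_i^{k+1}-x_i^k\|^2=v_i^2(z^{k+1}-z^k)^2.
\end{equation}

\subsection{A cycle on which no agent backtracks}

The next example combines slow blocks with a motion in consensus that changes sign at each iteration.

\begin{theorem}\label{t:43}
Let $\delta_L>4/3$, and let $m\geq3$ be an integer with $\delta_L>4m/(3m-2)$. Then, with either linesearch and any $\alpha_k\geq1$, the algorithm cycles on a problem with $d=6m$ and $f_1=\dots=f_n=0$. Every agent accepts the first trial in every iteration.
\end{theorem}

\begin{proof}
Let $\kappa=1-4/m$ and $a_l=\frac2m\bigl(1-\frac l{m+1}\bigr)$ for $l=1,\dots,m$, so that $1+\kappa>0$ and $\sum_la_l=1$. Take $\tau_k\equiv1$, a large even $N$, and $\vartheta=2\pi/N$. Nonnegativity of the Fej\'er kernel gives
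\[
C(j):=\sum_{l=1}^ma_l\cos jl\vartheta\geq-\frac1m\quad\text{for all }j.
\]
For each $l$, put
\[
s_l=|1-e^{\I l\vartheta}|^2,\qquad R_l^2=\frac{1+\kappa+s_l}{s_l},\qquad\omega_l^2=\frac{1+\kappa}{R_l^2}.
\]
Then $1-\omega_l^2/s_l=R_l^{-2}$, and therefore
\[
e^{\I l\vartheta}-1+\omega_l^2\Bigl(1+\frac1{1-e^{-\I l\vartheta}}\Bigr)=\omega_l^2+(e^{\I l\vartheta}-1)\Bigl(1-\frac{\omega_l^2}{s_l}\Bigr)=\frac{\kappa+e^{\I l\vartheta}}{R_l^2}.
\]
Consequently, \eqref{block} with $\omega=\omega_l$ is solved by
\[
z^k=R_le^{\I kl\vartheta},\qquad y^k=\frac{\omega_lz^k}{1-e^{-\I l\vartheta}},\qquad\xi^k=-\frac{\kappa+e^{\I l\vartheta}}{R_l^2}\,z^k.
\]
The real and imaginary parts give two blocks. Let $v_{i,l}$ be the entries of their vector $v$. As $N\to\infty$, we have $\omega_l\to0$ and $v_{i,l}\to1$. A third loop is given by $x_i^k=(-1)^ke^{\I kl\vartheta}\in\R^2$ and $u_i^k=0$ for all $i$; its slopes are $g_i^k=(1+e^{\I l\vartheta})x_i^k$.

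Multiply these three loops by $\sqrt{a_l}$ and concatenate over $l$. By \eqref{gram}, the resulting loop in dimension $6m$ satisfies $\langle g_i^k,x_i^{k+j}\rangle=\psi_i(j)$, where
\[
\psi_i(j)=\sum_la_l\Bigl[(-1)^j\bigl(\cos jl\vartheta+\cos(j-1)l\vartheta\bigr)-v_{i,l}^2\bigl(\kappa\cos jl\vartheta+\cos(j-1)l\vartheta\bigr)\Bigr].
\]
Moreover, as $N\to\infty$,
\begin{equation}\label{steplen}
\|x_i^{k+1}-x_i^k\|^2=\sum_la_l\bigl[4-s_l+v_{i,l}^2(1+\kappa+s_l)\bigr]=6-\frac4m+o(1).
\end{equation}

We claim that, for large $N$, $\psi_i(j)<\psi_i(0)$ whenever $0<|j|\leq N/2$. Uniformly over odd $j$,
\begin{equation}\label{odd}
\psi_i(0)-\psi_i(j)=1-\kappa+(1+\kappa)C(j)+2C(j-1)+o(1),
\end{equation}
which is at least $1-\kappa-(3+\kappa)/m+o(1)=4/m^2+o(1)$. For even $j$,
\[
\psi_i(0)-\psi_i(j)=(1-\kappa)\bigl(1-C(j)\bigr)+\sum_la_l(1-v_{i,l}^2)\bigl[\kappa(1-\cos jl\vartheta)+\cos l\vartheta-\cos(j-1)l\vartheta\bigr].
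\]
Here $1-C(j)\geq a_1(1-\cos j\vartheta)\geq8a_1j^2/N^2$, whereas each square bracket is $O(j^2/N^2)$ and $1-v_{i,l}^2\to0$. This proves the claim.

By the claim, the maximum of the functions $\ell_k=\langle g_i^k,\cdot-x_i^k\rangle$, $k=1,\dots,N$, is attained at $x_i^k$ only by $\ell_k$. Lemma~\ref{l:smooth} gives a regular $h_i$ with $h_i(x_i^k)=0$ and $\nabla h_i(x_i^k)=g_i^k$. With $f_i=0$, we then have $x_i^k(1)=x_i^{k+1}$, and \eqref{odd} yields
\[
D_{h_i}(x_i^{k+1},x_i^k)=\psi_i(0)-\psi_i(1)=4+o(1).
\]
Since $4<\frac{\delta_L}2(6-\frac4m)$, \eqref{steplen} shows that every agent accepts $t=1$ when $N$ is large. The algorithm therefore generates the loop, and Lemma~\ref{l:tilt} applies.
\end{proof}

\section{Periodic orbits with backtracking}\label{s:back}

Throughout this section, growth is persistent. A \emph{schedule} is an $N$-periodic sequence $(\tau_k)$, with $N\geq2$ and $\tau_{N-1}=\tau_N=1$, in which each $\tau_k$ is one of the trials $\rho^j\min\{1,\alpha(\theta_{k-1})\tau_{k-1}\}$. This agrees with the initialisation $\tau_0=\theta_0=1$.

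\subsection{An abstract criterion for cycling}

We first reduce the construction of the functions to finitely many strict inequalities. Rejected trials do not appear in them.

\begin{lemma}[Realising a loop]\label{l:real}
Consider a loop over a schedule, and $N$-periodic choices of trials $\tau_{k,i}$ with $\min_i\tau_{k,i}=\tau_k$. Set $p_i^k=x_i^k-\tau_{k,i}[\overline u_i^k(\tau_{k,i})+g_i^k]$, and suppose that
\begin{equation}\label{crit}
\langle g_i^k,p_i^j-p_i^k\rangle<\frac{\delta_L}{2\tau_{k,i}}\|p_i^k-x_i^k\|^2\qquad\text{for all }i,j,k.
\end{equation}
Then the algorithm with \MIN\ cycles. If $\tau_{k,i}=\tau_k$ for all $k$ and $i$, then so does the algorithm with \SUM.
\end{lemma}

\begin{proof}
Indices are taken modulo $N$. We make all trial points linearly independent, and then interpolate on the simplex that they span.

\emph{Step 1: separating the iterates.} Concatenate the given loop with the loop in which $u_i^k=0$ and $x_i^k$ is a fixed small positive multiple of the $k$th coordinate vector of $\R^N$, for all $i$. The inequalities \eqref{crit} persist. The new coordinates show that $x_i^1,\dots,x_i^N$ are linearly independent, and that each map $t\mapsto x_i^k-t[\overline u_i^k(t)+g_i^k]$ is injective.

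\emph{Step 2: choosing the trial points.} Fix $i$ and omit it from the vectors. Let $I_k$ consist of $\tau_k$ and all trials $t\geq\tau_{k,i}$ of iteration $k$. By \eqref{crit}, we can choose $\varepsilon_k$ with
\[
\max_j\langle g^k,p^j-p^k\rangle<\varepsilon_k<\frac{\delta_L}{2\tau_{k,i}}\|p^k-x^k\|^2.
\]
For $\eta\geq0$, let $\phi_k(x)=-\varepsilon_k+\langle g^k,x-p^k\rangle+\frac\eta2\|x-x^{k+1}\|^2$. For $t\in I_k$, define $q_{k,t}=\prox_{t\phi_k}(x^k-t\overline u^k(t))$, $\mu_{k,t}=\phi_k(q_{k,t})$ and
\begin{equation}\label{plane}
P_{k,t}(x)=\mu_{k,t}+\Bigl\langle\frac{x^k-q_{k,t}}t-\overline u^k(t),\,x-q_{k,t}\Bigr\rangle .
\end{equation}
Thus $P_{k,t}$ is the linearisation of $\phi_k$ at $q_{k,t}$. Since $\nabla\phi_k(x^{k+1})=g^k$, we have $q_{k,\tau_k}=x^{k+1}$. Write $q^k=q_{k,\tau_{k,i}}$. For small $\eta>0$, the following hold:
\begin{enumerate}[(a)]
\item $P_{k,t}(q_{k,s})<\mu_{k,s}$ for distinct $s,t\in I_k$;
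\item $P_{k,t}(q^j)<0$ for all $j$, $k$ and $t\in I_k$;
\item $-\mu_{k,\tau_{k,i}}<\frac{\delta_L}{2\tau_{k,i}}\|q^k-x^k\|^2$ for all $k$.
\end{enumerate}
Indeed, for $\eta=0$ we have $q^k=p^k$ and $P_{k,t}=\phi_k$, so (b) and (c) hold, and the points $q_{k,t}$, $t\in I_k$, are distinct by Step~1. These properties persist for small $\eta>0$, and strict convexity of $\phi_k$ then gives (a). Fix such an $\eta$.

Now give each point $q_{k,t}$ with $t\neq\tau_k$ a small nonzero entry in a new coordinate of its own. Do this for every agent, and pad all other vectors with zeros. Keep the numbers $\mu_{k,t}$, and redefine $P_{k,t}$ by \eqref{plane}. Properties (a)--(c) persist, and the family $X$ of all points $q_{k,t}$ of agent $i$ is now linearly independent. In particular, an affine function can take arbitrary prescribed values on $X$.

\emph{Step 3: defining the functions.} Let $f_i$ be the indicator of $\conv X$, and let $P_k=\max_{t\in I_k}P_{k,t}$. For $k=1,\dots,N$, choose an affine function $\ell_k$ with
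\[
\ell_k=P_k\ \text{ on }X\setminus\{x^k\},\qquad\ell_k(x^k)=\max_jP_j(x^k)+\eta'.
\]
By (b), we can take $\eta'>0$ so small that $\ell_k(q^j)<0$ for all $j$ and $k$. Let $\ell_0$ be affine, equal to a large number $R$ at the points $q_{k,t}$ with $t>\tau_{k,i}$, and equal to $-R$ on the rest of $X$. Set $H=\max\{\ell_0,\dots,\ell_N\}$. Only $\ell_k$ is active at $x^k$. By (c), and for $R$ large enough, the quantity
\begin{equation}\label{sign}
H(q_{k,t})-\mu_{k,t}-\frac{\delta_L}{2t}\|q_{k,t}-x^k\|^2
\end{equation}
is negative for $t=\tau_{k,i}$ and positive for $t>\tau_{k,i}$. Lemma~\ref{l:smooth} gives a regular $h_i$ whose linearisation at $x^k$ is $\ell_k$, and for which these signs persist when $H$ is replaced by $h_i$.

\emph{Step 4: running the algorithm.} Let $t\in I_k$. Since $q_{k,t}\neq x^k$, (a) gives $\ell_k(q_{k,t})=\mu_{k,t}=P_{k,t}(q_{k,t})$. Also $\ell_k\geq P_{k,t}$ on $X$. Hence $\nabla P_{k,t}-\nabla h_i(x^k)$ is normal to $\conv X$ at $q_{k,t}$. By \eqref{plane}, this says precisely that the trial point $x_i^k(t)$ in \eqref{nalg} is $q_{k,t}$. Moreover, $D_{h_i}(q_{k,t},x^k)=h_i(q_{k,t})-\mu_{k,t}$. The signs of \eqref{sign} show that agent $i$ rejects all trials above $\tau_{k,i}$ and accepts $\tau_{k,i}$. Thus \MIN\ returns $\tau_k$, and so does \SUM\ when all $\tau_{k,i}$ are equal. The next iterate is $q_{k,\tau_k}=x^{k+1}$, so the algorithm generates the loop. Lemma~\ref{l:tilt} completes the proof.
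\end{proof}

\subsection{Schedules and resonance}

We need schedules for which $T=\sum_{k=1}^N\tau_k$ is large while $S=\sum_{k=1}^N\tau_k^2$ stays bounded. As we shall see, a block rotates through an angle of about $\omega T$ in one period, and loses a fraction of about $\omega^2S/2$ of its amplitude.

\begin{lemma}\label{l:sched}
There is a constant $C_0$ with the following property. For each integer $k_0\geq0$, there are schedules with arbitrarily large $T$ such that $\tau_1=\dots=\tau_{k_0}=1$, $\tau_{k_0+1}=\rho$ and $1\leq S\leq k_0+C_0$.
\end{lemma}

\begin{proof}
Let $\underline\alpha=\inf_{\theta\geq1}\alpha(\theta)>1$ and $\varepsilon\in(0,\rho)$. The prescribed values are trials. In each of the next $\lfloor\varepsilon^{-2}\rfloor$ iterations, take the largest trial not exceeding $\varepsilon$. Since $\tau_{k(0)}\geq\tau_{k-1}$, these stepsizes lie in $(\rho\varepsilon,\varepsilon]$ by induction. They contribute at most $1$ to $S$, and at least $\rho\varepsilon\lfloor\varepsilon^{-2}\rfloor$ to $T$. From then on, take the first trial until two consecutive stepsizes equal $1$, and end the period there. In this phase $\theta_k\geq1$, so the stepsizes below $1$ increase by factors of at least $\underline\alpha$. Hence $C_0=4+(1-\underline\alpha^{-2})^{-1}$ suffices, and $T\to\infty$ as $\varepsilon\to0$.
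\end{proof}

Below, $k_0$ is fixed and all asymptotic notation refers to $T\to\infty$ along these schedules. Put $\vartheta_k=\frac{2\pi}T\sum_{j=1}^{k-1}\tau_j$. In terms of $\zeta^k=z^k+\I y^k$, recursion \eqref{block} has the form
\begin{equation}\label{forced}
\zeta^{k+1}=M(\tau_k\omega)\zeta^k+F^k,\qquad M(a)=\begin{pmatrix}1-a^2&-a\\a-a^3&1-a^2\end{pmatrix},
\end{equation}
with $F^k=-\tau_k\xi^k(1+\I\tau_k\omega)$. Direct expansion gives
\[
|M(a)(z+\I y)|^2=z^2+y^2-a^2z^2-a^2(1-a^2)(az+y)^2,
\]
so $\|M(a)\|<1$ for $a\in(0,1)$. For $\omega\in(0,1)$ and any $N$-periodic forcing $(F^k)$, recursion \eqref{forced} therefore has a unique $N$-periodic solution.

\begin{lemma}[Resonance]\label{l:res}
Fix an integer $l\geq1$, let $b$ range over a bounded subset of $\R$, and define $\omega$ by
\begin{equation}\label{tune}
\omega T=2\pi l+\frac{bS}2\Bigl(\frac{2\pi l}T\Bigr)^2.
\end{equation}
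Suppose that $F^k=O(1)$, and that $F^k=0$ for $k_0+2<k\leq N$. Let $F=\sum_{k=1}^NF^k$. Then the periodic solution of \eqref{forced} satisfies, uniformly in $b$ and $k$,
\[
\omega^2\zeta^k=\frac{2F}{S(1-\I b)}\,e^{\I l\vartheta_k}+O(1/T).
\]
\end{lemma}

\begin{proof}
The map $M(a)$ differs by $O(a^3)$ from multiplication by $e^{\I a-a^2/2}$, and both have norm at most $1$. For $1\leq j\leq k\leq N+1$, let $\Pi_{j,k}=M(\tau_{k-1}\omega)\cdots M(\tau_j\omega)$. Since $\sum_r\tau_r^3\leq S$, replacing the factors one at a time gives
\[
\Pi_{j,k}=\exp\Bigl(\sum_{r=j}^{k-1}\bigl(\I\omega\tau_r-\tfrac12\omega^2\tau_r^2\bigr)\Bigr)+O(T^{-3}).
\]
In view of \eqref{tune}, it follows that
\[
\Pi_{j,k}=e^{\I l(\vartheta_k-\vartheta_j)}+O(T^{-2}),\qquad I-\Pi_{1,N+1}=\tfrac12\omega^2S(1-\I b)+O(T^{-3}).
\]
Periodicity means that $(I-\Pi_{1,N+1})\zeta^1=\sum_{j=1}^N\Pi_{j+1,N+1}F^j$. The right-hand side is $F+O(1/T)$, because $\vartheta_{N+1}=2\pi$ and $\vartheta_{j+1}=O(1/T)$ whenever $F^j\neq0$. This proves the formula for $k=1$. The general case follows from $\zeta^k=\Pi_{1,k}\zeta^1+O(1)$.
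\end{proof}

\subsection{The linesearch with a sum}

In the next example, the slopes of the blocks vanish except during a short run of full steps. The parameter $b$ places that run at a phase where the primal iterates move fastest, so that the right-hand side of \eqref{test} is large.

\begin{theorem}\label{t:one}
If growth is persistent and $\delta_L>1$, then the algorithm cycles with either linesearch.
\end{theorem}

\begin{proof}
Choose $b>0$ and $k_0\geq1$ so large that
\[
\lambda:=\delta_L\,\frac{k_0}{k_0+C_0}\,\frac{b^2}{1+b^2}>1.
\]
For $\sigma\in(0,1)$, the series $\sum_{l\geq1}\sigma^le^{\I l\vartheta}/l=-\log(1-\sigma e^{\I\vartheta})$ has real part at least $-\log2$ and imaginary part in $[-\frac\pi2,\frac\pi2]$. Put $a_l=\sigma^l/l$, and choose $m\geq2$ with $\sum_{l>m}a_l\leq\frac14$. If $\sigma$ is close enough to $1$, then $\bar a=\sum_{l\leq m}a_l$ is large and, for all $\vartheta$,
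\begin{equation}\label{weights}
\sum_{l=1}^ma_l(1-\cos l\vartheta+b\sin l\vartheta)\leq\bar a+1+2b<\lambda\bar a .
\end{equation}

Take a schedule from Lemma~\ref{l:sched}. Let $\xi^k=-1$ for $1\leq k\leq k_0$, and $\xi^k=0$ for $k_0<k\leq N$. For $l=1,\dots,m$, let $(z_l^k,y_l^k,\xi^k)$ be the block whose frequency $\omega_l$ is given by \eqref{tune}. Here $F=k_0+O(1/T)$, so Lemma~\ref{l:res} gives
\[
\omega_l^2z_l^k=c(\cos l\vartheta_k-b\sin l\vartheta_k)+o(1),\qquad\omega_l^2y_l^k=c(b\cos l\vartheta_k+\sin l\vartheta_k)+o(1),
\]
where $c=2k_0/(S(1+b^2))$ stays between two positive constants.

Multiply the $l$th loop by $\sqrt{a_l}\,\omega_l$ and concatenate. Take $\tau_{k,i}=\tau_k$, so that $p_i^k=x_i^{k+1}$. By \eqref{block}, \eqref{gram} and Lemma~\ref{l:lines}, uniformly in $k$,
\begin{equation}\label{speed}
\frac{\|x_i^{k+1}-x_i^k\|^2}{\tau_k^2}=c^2\sum_{l=1}^ma_l(b\cos l\vartheta_k+\sin l\vartheta_k)^2+o(1).
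\end{equation}
The terms with $l=1$ and $l=2$ have no common zero. Otherwise $\vartheta+\arctan b$ and $2\vartheta+\arctan b$, and hence $\arctan b$ itself, would be multiples of $\pi$. By compactness, \eqref{speed} is positive for all $k$ when $T$ is large. This proves \eqref{crit} for $k_0<k\leq N$, where its left-hand side vanishes by \eqref{gram}.

For $1\leq k\leq k_0$, both $\vartheta_k$ and $\vartheta_{k+1}$ tend to $0$. By \eqref{gram} and \eqref{weights}, uniformly in $j$,
\[
\langle g_i^k,x_i^j-x_i^{k+1}\rangle=c\sum_{l=1}^ma_l(1-\cos l\vartheta_j+b\sin l\vartheta_j)+o(1)\leq c(\bar a+1+2b)+o(1).
\]
On the other hand, $\tau_k=1$, so \eqref{speed} and $S\leq k_0+C_0$ give
\[
\frac{\delta_L}2\|x_i^{k+1}-x_i^k\|^2=\frac{\delta_L}2c^2b^2\bar a+o(1)\geq c\lambda\bar a+o(1).
\]
By \eqref{weights}, condition \eqref{crit} holds for large $T$, and Lemma~\ref{l:real} applies.
\end{proof}

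\begin{remark}
In our notation, the test of Malitsky and Pock \cite[Algorithm~4]{MP} is
\[
t^2\|U(\bx^k(t)-\bx^k)\|^2+2tD_h(\bx^k(t),\bx^k)\leq\delta\|\bx^k(t)-\bx^k\|^2,\qquad\delta<1.
\]
Their bound on $\delta$ cannot be raised either. Given $\delta>1$, apply Theorem~\ref{t:one} with $\delta_L>1$, $\delta_K+\delta_L\leq\delta$ and $\alpha(\theta)=\sqrt{1+\theta}$. The first trials lie in their permitted range $[\tau_{k-1},\tau_{k-1}\sqrt{1+\theta_{k-1}}]$. The accepted trials pass their test, and the rejected ones fail it if $R$ is large enough in the proof of Lemma~\ref{l:real}.
\end{remark}

\subsection{The linesearch with a minimum}

With \MIN, an agent may have to use a stepsize that it has not tested. In the next example this happens to one agent, once per period. The untested step takes that agent off its line, and the resulting change in the dual variable restores all the amplitude lost during the period.

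\begin{theorem}\label{t:zero}
If growth is persistent, then the algorithm with \MIN\ cycles for every $\delta_L>0$.
\end{theorem}

\begin{proof}
Take a schedule from Lemma~\ref{l:sched} with $k_0=0$, so that $\tau_{1(0)}=1$ and $\tau_1=\rho$. Set $\tau_{1,1}=1$, and $\tau_{k,i}=\tau_k$ for all other pairs $(k,i)$ in a period. We construct planar loops for which
\begin{equation}\label{goal}
g_i^k\perp e_i\quad\text{and}\quad p_i^k\in\R e_i\qquad\text{for all }i,k.
\end{equation}
For such loops, the left-hand side of \eqref{crit} vanishes.

Let $l\in\{1,2\}$ and $b\in[-1,1]$. Define $\omega$ by \eqref{tune}, and let $\chi$, $J$ and $A$ correspond to $\omega$ as in Lemma~\ref{l:lines}. Let $\bn\in\R^{n\times2}$ have first row $e_1^\perp=(-\sin\chi,\cos\chi)$ and all other rows zero, and let $w=(\cos\chi,1,\dots,1)^\top/\sin\chi$. Every row of $Jw-\bn$ equals $(1/\sin\chi,0)$. Hence
\[
J^*\bn=0\quad\text{and}\quad Q\bn=QJw.
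\]
Choose orthonormal eigenvectors $v^{(1)}=v/\|v\|,v^{(2)},\dots,v^{(n)}$ of $A$, with eigenvalues $\omega_1^2=\omega^2,\omega_2^2,\dots,\omega_n^2$, and put $c_r=\omega_r\langle w,v^{(r)}\rangle$. Then $\sum_rc_r^2=\langle Q\bn,\bn\rangle=Q_{11}$, and $c_1\to\sqrt{Q_{11}}$ by Lemma~\ref{l:lines}.

Let $\nu_k=1$ if $k\equiv2\pmod N$, and $\nu_k=0$ otherwise. For each $r$, let $\zeta_r^k=z_r^k+\I y_r^k$ be the periodic solution of
\begin{equation}\label{modes}
\begin{aligned}
z_r^{k+1}&=z_r^k-\tau_k\omega_r\bigl[y_r^k+\tau_k(\omega_rz_r^k+c_r\nu_k)\bigr],\\
y_r^{k+1}&=y_r^k+\tau_k(\omega_rz_r^{k+1}+c_r\nu_{k+1}).
\end{aligned}
\end{equation}
This is \eqref{forced} with $F^1=\I\rho c_r$, $F^2=-\tau_2^2\omega_rc_r(1+\I\tau_2\omega_r)$ and no other forcing. For $r\geq2$, the product of the matrices over a period has norm at most $\|M(\omega_r)\|$, since $\tau_N=1$. This norm stays away from $1$ by Lemma~\ref{l:lines}. For $r=1$, Lemma~\ref{l:res} applies. We obtain
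\begin{equation}\label{asym}
\omega^2\zeta_1^k=\frac{2\rho c_1(\I-b)}{S(1+b^2)}\,e^{\I l\vartheta_k}+O(1/T),\qquad\zeta_r^k=O(1)\quad(r\geq2).
\end{equation}
Define
\[
\bx^k=J\sum_rz_r^kv^{(r)}+\nu_k\bn,\qquad\bu^k=QJ\sum_r\omega_r^{-1}y_r^kv^{(r)}.
\]
Then $Q\bx^k=QJ\sum_r\omega_r^{-1}(\omega_rz_r^k+c_r\nu_k)v^{(r)}$. The second line of \eqref{modes} therefore shows that $(\bx^k,\bu^k)$ is a loop. Moreover,
\begin{equation}\label{tang}
J^*\overline\bu^k(t)=\sum_r\omega_r\bigl[y_r^k+t(\omega_rz_r^k+c_r\nu_k)\bigr]v^{(r)},
\end{equation}
so the first line of \eqref{modes} gives $J^*\bg^k=0$. This is the first half of \eqref{goal}.

For $(k,i)\neq(1,1)$, we have $p_i^k=x_i^{k+1}\in\R e_i$. The remaining point is
\[
p_1^1=x_1^1+\rho^{-1}(x_1^2-x_1^1)-(1-\rho)(Q\bx^1)_1.
\]
Since $\langle Q\bx^1,\bn\rangle=\sum_r\omega_rc_rz_r^1$, \eqref{asym} gives, uniformly in $b$,
\[
\omega\langle p_1^1,e_1^\perp\rangle=\frac\omega\rho-(1-\rho)\,\omega\sum_r\omega_rc_rz_r^1=\frac{2\rho(1-\rho)c_1^2}{S}\cdot\frac b{1+b^2}+O(1/T).
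\]
The left-hand side is continuous in $b$. Indeed, in the standard basis of $\R^n$, system \eqref{modes} has a unique periodic solution and coefficients that depend continuously on $A^{1/2}$ and $w$. For large $T$, the signs at $b=\pm1$ differ, so there is a zero $b$, and necessarily $b=O(1/T)$. With this value of $b$, \eqref{goal} holds.

It remains to make the right-hand side of \eqref{crit} positive. Since $g_i^k\perp e_i$, \eqref{asym} and \eqref{tang} give
\[
\frac\omega{\tau_{k,i}}\langle x_i^k-p_i^k,e_i\rangle=\omega^2y_1^kv_i^{(1)}+o(1)=\frac{2\rho}S\sqrt{\frac{Q_{11}}n}\,\cos l\vartheta_k+o(1).
\]
Concatenate the loops obtained for $l=1$ and $l=2$. Since $\max\{|\cos\vartheta|,|\cos2\vartheta|\}\geq\frac12$ for all $\vartheta$, the resulting loop has $p_i^k\neq x_i^k$ for all $i$ and $k$ when $T$ is large. Thus \eqref{crit} holds for every $\delta_L>0$, and Lemma~\ref{l:real} applies.
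\end{proof}

Theorem~\ref{main} now follows from Theorems~\ref{t:conv}, \ref{t:43}, \ref{t:one} and~\ref{t:zero}.

\begin{remark}\label{r:repair}
We locate the gap in the earlier analysis of \MIN\ and describe a remedy.
\begin{enumerate}[(i)]
\item The proof of \cite[Lemma~4.4]{ADT} takes $\tau_{k,i}$ to lie in an interval $(0,\xi_{k,i}]$ of accepted stepsizes. This need not be so. For instance, let $d=1$, $f_i=0$, $h_i(x)=Lx^2/2$ with $L>\delta_L$, and $\nabla h_i(x_i^k)+u_i^k=-(Q\bx^k)_i\neq0$. Then $x_i^k(1)=x_i^k$, so $t=1$ is accepted, while every $t\in(\delta_L/L,1)$ is rejected. Theorem~\ref{t:zero} shows that the convergence statement itself fails. The analysis of \SUM\ is not affected.
\item Suppose that the agents restart their searches from the computed minimum, and repeat until none of them backtracks. Then \eqref{sumtest} and Lemma~\ref{l:term} hold, so cases (a) and (b) of Theorem~\ref{t:conv} apply unchanged. Each repetition follows a reduction of the stepsize by a factor of $\rho$ or less. In those cases, the first $k$ iterations therefore need at most $\sum_{j\leq k}\log\alpha_j/\log(1/\rho)+O(1)$ additional global minima.
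\end{enumerate}
\end{remark}

\section{Concluding remarks}\label{s:end}

We have found the best constant in the condition $\delta_K+\delta_L<\delta^\star$ for both linesearches of \cite{ADT}, under summable and under persistent growth, on every network. In no case can a larger tolerance be bought by decreasing $\delta_K$, so the single-agent value $2$ is lost as soon as a second agent is present.

Three questions remain. We have not decided the strip $\delta^\star-\delta_K\leq\delta_L\leq\delta^\star$. We do not know whether Theorem~\ref{t:conv}(c) holds for gradients that are only locally Lipschitz. Finally, the examples of Theorem~\ref{t:43} need only dimension $O(1/(\delta_L-\frac43))$ as $\delta_L$ approaches $\frac43$, but those of Section~\ref{s:back} use constraints and much larger dimensions. The thresholds under persistent growth may be higher when $d$ is fixed or when all $f_i$ vanish.

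\end{document}
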